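# On the Computational Cost of Learning Small ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A single ReLU with bounded weights can be learned efficiently from noiseless labels on any input sequence, with constant cumulative squared loss. For two or more ReLUs, unlimited computation achieves a loss that is polylogarithmic in the dimension $d$. Doron-Arad, Mehalel and Mossel asked whether an efficient improper learner can do the same. We answer this question negatively under the sparse LPN assumption: already for the sum of two ReLUs, every polynomial-time learner has loss $d^{\Omega(1)}$. We also show, unconditionally, that polynomial loss is attainable in polynomial time for all networks with at most three hidden units, and for any fixed number of units if at most one output weight is negative. The same networks can be learned to squared error $\varepsilon$ under every input distribution in time $d\cdot\mathrm{poly}(1/\varepsilon)$.

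## 1 Introduction

When the weights of a neural network are bounded, the amount of data needed to learn it depends very little on the input dimension. Guarantees of this kind usually assume that the learner can search over all networks. It is much less clear what remains of them when the learner must run in polynomial time, even if the network is tiny and the labels contain no noise.

For one ReLU, little is lost: simple iterative algorithms succeed under every input distribution [17] and on adversarial sequences [11]. For two ReLUs, fitting the weights to noiseless data is already NP-hard [15]. This does not exclude *improper* learners, which may predict with any function they like. Doron-Arad, Mehalel and Mossel [11] proved that a fixed number of ReLUs can be learned online with cumulative loss $O(\log^4 d)$ if computation is free. They asked for an efficient improper learner with polylogarithmic loss, or a lower bound that applies to improper learners. To our knowledge, it was not even known whether two ReLUs can be learned under arbitrary distributions in time polynomial in $d$ and $1/\varepsilon$.

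This paper answers both questions. First, we give a polynomial-time algorithm. Instead of approximating the network, it learns a polynomial of constant degree in the input and a *candidate label*, which tells it when the candidate is too large. Second, we prove under the sparse LPN assumption that no efficient learner has polylogarithmic loss, for any number $k\ge2$ of units. The main step is an exact identity: up to an additive constant, the parity of $55$ bits is a sum of two ReLUs of polynomials of degree at most $27$. Together, these results show that the best loss of an efficient learner is $d^{\Theta(1)}$ for two and three units.

## 2 Preliminaries

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\sigma(z)=\max\{z,0\}$. Inputs lie in the unit ball of $\mathbb R^d$. We study the class

$$
\mathcal H_k=\Big\{\mathbf x\mapsto\sum_{j=1}^k a_j\,\sigma(\mathbf w_j^\top\mathbf x)\ :\ |a_j|\le1,\ \|\mathbf w_j\|\le1\Big\}.
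$$

Let $\mathcal H_k^*$ be the subclass in which at most one $a_j$ is negative or at most one is positive. Thus $\mathcal H_k^*=\mathcal H_k$ for $k\le3$. In [11] the output is also clipped to $[-1,1]$. Clipping is inactive in our hard instances, so our lower bounds hold for that class too. Our upper bounds are for unclipped labels.

In round $t$, an online learner sees $\mathbf x_t$, predicts $\hat y_t$, and then sees $y_t$. The sequence is *realizable* if $y_t=f(\mathbf x_t)$ for all $t$ and one $f$ in the class. The learner's *cumulative loss* is the supremum of $\mathbb E\sum_t(\hat y_t-y_t)^2$ over realizable sequences of any length. An *$\varepsilon$-mistake* is a round with $|\hat y_t-y_t|>\varepsilon$. A learner is *efficient* if round $t$ takes time polynomial in $d$, $t$ and the bit length of the data. Explicit running times count arithmetic operations.

A *PAC learner* receives independent examples $(\mathbf x,f(\mathbf x))$ from an arbitrary unknown distribution. With probability at least $2/3$, it must return an efficiently evaluable $h$ with $\mathbb E(h(\mathbf x)-f(\mathbf x))^2\le\varepsilon$.

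Our lower bounds use sparse learning parity with noise. For an integer $\kappa\ge3$ and rationals $\alpha,\delta>0$, an instance of $\mathrm{LPN}(\kappa,\alpha,\delta)$ consists of $m=\lceil n^\alpha\rceil$ pairs $(I_t,\chi_t)$. The $I_t$ are independent uniform $\kappa$-subsets of $[n]$, and the signs $\chi_t$ are generated in one of two ways.

- **Null:** the $\chi_t$ are independent uniform signs.
- **Planted:** $\chi_t=\nu_t\prod_{i\in I_t}s_i$, where $\mathbf s\in\{\pm1\}^n$ is uniform and the independent signs $\nu_t$ equal $-1$ with probability $n^{-\delta}$.

The problem is *hard* if no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/3$ for all large $n$.

**Assumption 2.1 (sparse LPN).** For every $\kappa\ge3$ and $\alpha<\kappa/2$, there is $\delta>0$ such that $\mathrm{LPN}(\kappa,\alpha,\delta)$ is hard.

Assumptions of this form go back to [1, 12] and are widely used in cryptography [3, 10]. Known polynomial-time refutation algorithms need about $n^{\kappa/2}$ samples [2], and sum-of-squares lower bounds support this threshold [19]. We need the assumption only for $\kappa=55$ and one $\alpha>27$.

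## 3 Related Works

For Gaussian inputs, any fixed number of ReLUs can be learned in polynomial time [7]. For arbitrary distributions, Goel, Kanade, Klivans and Thaler [14] approximate the activation by a polynomial and apply a kernel method. Their algorithm tolerates arbitrary label noise, but the degree grows with the accuracy. For fixed $k$ the running time is

$$
\mathrm{poly}(d)\cdot 2^{O(1/\varepsilon)}.
$$

Goel, Klivans, Manurangsi and Reichman [15] show that, under Gap-ETH, proper learners need time exponential in $1/\varepsilon$ even for two ReLUs and noiseless labels.

The work closest to ours establishes the following.

**Theorem 3.1 ([11]).** *For the clipped class $\mathcal H_k$ there is an online learner, not necessarily efficient, with cumulative loss $O(k^2\log^4d)$. For a single ReLU $\sigma(\mathbf w^\top\mathbf x)$ there is an efficient learner with cumulative loss $O(1)$.*

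The same paper proves a lower bound for efficient proper learners under Gap-ETH and leaves the improper case open for $k\ge2$.

Lower bounds for improper learners usually come from average-case assumptions. Daniely, Linial and Shalev-Shwartz [8] use random constraint satisfaction to prove a gap between efficient and inefficient sample complexity for agnostically learning halfspaces, and we use their method of turning a learner into a distinguisher. Daniely and Vardi [9] use local pseudorandom generators to rule out efficient learning with $\omega(1)$ hidden units. Their construction also gives polynomial lower bounds once $k$ is a constant large enough to compute the generator's predicate.

These arguments do not reach two units. The labels must be exactly realizable, and the sum of two ReLUs is a convex function with at most four linear pieces. Section 4.2 shows how to fit a hard problem into such a function.

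## 4 Efficient Learning of Small ReLU Networks

We prove the upper bounds first and then the lower bounds.

### 4.1 Polynomial Loss Is Attainable

We work with functions of the form

$$
f(\mathbf x)=\max_{i\in[K]}\mathbf w_i^\top\mathbf x-\sigma(\mathbf v^\top\mathbf x),\qquad \|\mathbf w_i\|,\|\mathbf v\|\le\tfrac14. \tag{1}
$$

Their values lie in $[-\frac12,\frac12]$. Fix a rational $\varepsilon\in(0,1]$ and put $\lambda=\varepsilon^{2K}$ and $\gamma=\frac14(\varepsilon/2)^{4K+1}$. For a candidate label $y\in[-\frac12,\frac12]$, define

$$
b=\mathbf v^\top\mathbf x,\qquad u_i=y-\mathbf w_i^\top\mathbf x,\qquad u_i'=u_i+b,\qquad U=\prod_{i=1}^K u_i^2,\qquad U'=\prod_{i=1}^K (u_i')^2,
$$

$$
Q(\mathbf x,y)=UU'+\lambda b\,(U'-U)-2\gamma. \tag{2}
$$

The degree of $Q$ is $4K$, whatever the value of $\varepsilon$.

**Lemma 4.1.** *If $y\ge f(\mathbf x)+\varepsilon$, then $Q(\mathbf x,y)\ge\gamma$. If $|y-f(\mathbf x)|\le\gamma$, then $Q(\mathbf x,y)\le-\gamma$.*

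*Proof.* We have $|u_i|,|u_i'|\le1$ and $|b|\le\frac14$. The difference $y-f(\mathbf x)$ equals $\min_i u_i'$ if $b\ge0$, and $\min_i u_i$ if $b\le0$. Exchanging $u_i$ with $u_i'$ and $b$ with $-b$ leaves $Q$ unchanged, so we may assume $b\ge0$.

Suppose $y\ge f(\mathbf x)+\varepsilon$. Then every $u_i'\ge\varepsilon$, so $U'\ge\lambda$ and

$$
Q+2\gamma=U(U'-\lambda b)+\lambda bU'\ \ge\ \tfrac34\lambda U+\lambda^2b.
$$

If $b\ge\varepsilon/2$, the second term is at least $(\varepsilon/2)^{4K+1}=4\gamma$. Otherwise every $u_i\ge\varepsilon/2$, so $U\ge(\varepsilon/2)^{2K}$ and the first term is at least $4\gamma$. In both cases $Q\ge2\gamma$.

Now suppose $|y-f(\mathbf x)|\le\gamma$. Then some $|u_i'|\le\gamma$, so $U'\le\gamma^2$. Hence $Q+2\gamma\le U'(U+\lambda b)\le2\gamma^2\le\gamma$. ∎

**Remark 4.1.** Describing data on a union of hyperplanes by a product of linear forms is a known device in the identification of switched linear systems [21]. The product $UU'$ alone only gives a list of possible labels. The term $\lambda b(U'-U)$ rejects the false roots that lie at least $\varepsilon$ above the true label.

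**Lemma 4.2.** *For the functions (1), there are two deterministic learners that change state only after an $\varepsilon$-mistake.*

1. *The first makes at most $(2/\varepsilon)^{O(K)}$ $\varepsilon$-mistakes and takes time $d\cdot(2/\varepsilon)^{O(K)}$ per round.*
2. *The second makes at most $(d+2)^{O(K)}\log(2/\varepsilon)$ $\varepsilon$-mistakes and takes time polynomial in $((d+2)/\varepsilon)^K$ per round.*

*Proof.* Let $\boldsymbol\phi(\mathbf x,y)=(1,\mathbf x,y)^{\otimes4K}$. This vector has dimension $D=(d+2)^{4K}$ and norm at most $C=(3/2)^{4K}$. A product of $4K$ affine forms is the inner product of $\boldsymbol\phi$ with the tensor product of their coefficient vectors. Shorter products can be padded with the form $1$. The coefficient vectors of $u_i$ and $u_i'$ have norm at most $\sqrt{5/4}$, so (2) gives

$$
Q=\langle\boldsymbol\theta^*,\boldsymbol\phi\rangle,\qquad\|\boldsymbol\theta^*\|\le B:=2(5/4)^{2K}.
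$$

Fix a grid of $O(1/\gamma)$ points in $[-\frac12,\frac12]$ that contains both endpoints and has spacing at most $\gamma$. The learner keeps a vector $\boldsymbol\theta$. It predicts the largest grid point $\hat y$ with $\langle\boldsymbol\theta,\boldsymbol\phi(\mathbf x,\hat y)\rangle\le0$, or $-\frac12$ if there is none.

After an $\varepsilon$-mistake, it can compute a vector $\boldsymbol\psi$ such that

$$
\|\boldsymbol\psi\|\le C,\qquad\langle\boldsymbol\theta,\boldsymbol\psi\rangle\le0,\qquad\langle\boldsymbol\theta^*,\boldsymbol\psi\rangle\ge\gamma. \tag{3}
$$

Indeed, if $\hat y>f(\mathbf x)+\varepsilon$, then $\hat y$ was not chosen by default, and $\boldsymbol\psi=\boldsymbol\phi(\mathbf x,\hat y)$ works by Lemma 4.1. If $\hat y<f(\mathbf x)-\varepsilon$, take a grid point $y$ within $\gamma$ of the revealed label. Then $y>\hat y$, so $\langle\boldsymbol\theta,\boldsymbol\phi(\mathbf x,y)\rangle>0$, and $\boldsymbol\psi=-\boldsymbol\phi(\mathbf x,y)$ works by Lemma 4.1.

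The first learner is the kernel perceptron [13]. It starts at $\boldsymbol\theta=\mathbf 0$ and adds $\boldsymbol\psi$ after each mistake. After $M$ mistakes, (3) gives $\langle\boldsymbol\theta,\boldsymbol\theta^*\rangle\ge M\gamma$ and $\|\boldsymbol\theta\|^2\le MC^2$. Therefore $M\le(BC/\gamma)^2=(2/\varepsilon)^{O(K)}$. The learner stores only the pairs $(\mathbf x,y)$ and signs used in its updates, and evaluates

$$
\langle\boldsymbol\phi(\mathbf x,y),\boldsymbol\phi(\mathbf x',y')\rangle=(1+\mathbf x^\top\mathbf x'+yy')^{4K}.
$$

The second learner uses the ellipsoid method, as in [20]. It starts with the ball of radius $B+1$ and takes $\boldsymbol\theta$ to be the current center. After a mistake it applies the cut $\{\boldsymbol\theta':\langle\boldsymbol\theta'-\boldsymbol\theta,\boldsymbol\psi\rangle\ge0\}$. By (3), every cut retains the ball of radius $\gamma/C$ around $\boldsymbol\theta^*$. Each step multiplies the volume by $e^{-\Omega(1/D)}$, also when carried out with polynomially many bits [16]. Hence there are $O(D^2\log((B+1)C/\gamma))$ mistakes. ∎

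We now apply Lemma 4.2 to networks and combine the different accuracies.

**Theorem 4.3.** *Fix $k$.*

1. *There is an efficient deterministic online learner for $\mathcal H_k^*$ with cumulative loss $(d+2)^{O(2^k)}$.*
2. *There is a PAC learner for $\mathcal H_k^*$ that uses $(2k/\varepsilon)^{O(2^k)}$ examples and time $d\cdot(2k/\varepsilon)^{O(2^k)}$.*

*Proof.* Absorb $|a_j|$ into $\mathbf w_j$. For any set $J$ of units,

$$
\sum_{j\in J}\sigma(\mathbf w_j^\top\mathbf x)=\max_{S\subseteq J}\Big(\sum_{j\in S}\mathbf w_j\Big)^\top\mathbf x.
$$

Thus, for $f\in\mathcal H_k^*$, one of $\pm f/(4k)$ has the form (1) with $K=2^k$, repeating pieces and taking $\mathbf v=\mathbf 0$ if necessary. Run a learner from Lemma 4.2 on $f/(4k)$ with accuracy $\varepsilon/(4k)$. If it exceeds its mistake bound, restart it on $-f/(4k)$. This gives learners of both types for $\mathcal H_k^*$.

For part 1, let $A_j$ be the learner of the second type with accuracy $2^{-j}$. It makes $M_j\le(d+2)^{O(2^k)}(j+1)$ mistakes. Start $A_j$ in round $2^j$. In round $t$, let $p_0,\dots,p_L$ be the active predictions, where $L=\lfloor\log_2t\rfloor$. Starting from $p_L$, project successively onto $[p_j-2^{-j},p_j+2^{-j}]$ for $j=L-1,\dots,0$, and finally onto $[-k,k]$. Predict the result.

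If none of $A_0,\dots,A_j$ makes a mistake, the error at stage $j$ is at most $2^{1-j}$. All later intervals contain the label, so later projections cannot increase this error. Charge each round to the smallest $j$ for which $A_j$ makes a mistake, if there is one. Uncharged rounds have error at most $4/t$. The cumulative loss is therefore at most

$$
4k^2M_0+\sum_{j\ge1}16\cdot4^{-j}M_j+\sum_{t\ge1}\frac{16}{t^2}\le(d+2)^{O(2^k)}.
$$

For part 2, use the learner of the first type with accuracy $\sqrt{\varepsilon/2}$, rounded down to a power of two. Let $M$ be its mistake bound. Feed it examples until its current hypothesis survives $\lceil(8k^2/\varepsilon)\ln(3M+3)\rceil$ consecutive rounds. Return that hypothesis, projected onto $[-k,k]$.

At most $M+1$ hypotheses are tested, each on fresh examples. By a union bound, with probability at least $2/3$ the returned hypothesis has mistake probability at most $\varepsilon/(8k^2)$. Its squared error is then at most $\varepsilon/2+4k^2\cdot\varepsilon/(8k^2)=\varepsilon$. ∎

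**Remark 4.2.** Extending Theorem 4.3 to $\mathcal H_6$ would give a polynomial-time algorithm for intersections of two halfspaces with margin, for which we know only quasi-polynomial algorithms [18]. To see this, suppose $|\mathbf u^\top\mathbf x|,|\mathbf v^\top\mathbf x|\ge\rho$, with $0<\rho\le1$, and put $g(z)=\sigma(z+\rho^2)-\sigma(z)$. Then

$$
g(\mathbf u^\top\mathbf x)+g(\mathbf v^\top\mathbf x)-g\big(-(\mathbf u^\top\mathbf x)(\mathbf v^\top\mathbf x)\big)=2\rho^2\,\mathbb 1[\mathbf u^\top\mathbf x>0,\ \mathbf v^\top\mathbf x>0].
$$

The left side is a network with six units on the input $(1,\mathbf x,\mathbf x\otimes\mathbf x)$.

### 4.2 Polynomial Loss Is Necessary

Storing all monomials of degree at most $q$ in a secret $\mathbf s\in\{\pm1\}^n$ costs squared norm $\Theta(n^q)$. Sparse LPN supplies almost $n^{\kappa/2}$ unpredictable labels. We therefore want to compute a parity of $\kappa$ bits by applying two ReLUs to polynomials of degree *strictly less* than $\kappa/2$. The next two lemmas do this.

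Write $F(p_1,p_2)=\sigma(p_1)+\sigma(p_2)$, and $r_S=\prod_{i\in S}r_i$.

**Lemma 4.4.** *There are maps $G_0,G_1:\{\pm1\}^6\to\mathbb Q^2$ such that, for every $\mathbf r$,*

$$
F\big(G_0(\mathbf r)+G_1(\mathbf r)\big)=15,\qquad F\big(G_0(\mathbf r)-G_1(\mathbf r)\big)=16.
$$

*Every monomial $r_S$ in the multilinear expansion of $G_0$ has $S=\emptyset$ or $\max S=3$. Every monomial of $G_1$ has $S\ne\emptyset$ and $\max S\ne3$.*

*Proof.* Let $\xi=\xi(r_1,r_2)$ equal $-3$ at one point of $\{\pm1\}^2$ and $1$ at the other three. Let $\zeta=\zeta(r_4,r_5,r_6)$ equal $-5$ at three points of $\{\pm1\}^3$ and $3$ at the other five. Both functions have mean zero. Define

$$
\begin{aligned}
G_0&=\big(\tfrac{11}2,\tfrac32\big)+\mathbb 1[\xi=1]\;r_3\cdot(6,2),\\
G_1&=\xi\cdot\big(\tfrac72,-\tfrac92\big)+\mathbb 1[\xi=1,\ r_3=-1]\;\zeta\cdot(4,-4).
\end{aligned}
$$

The nonconstant part of $G_0$ is $r_3$ times a function of $r_1,r_2$. The first term of $G_1$ involves only nonempty subsets of $\{1,2\}$. The second is a function of $r_1,r_2,r_3$ times a mean-zero function of $r_4,r_5,r_6$, so all its monomials have $\max S\ge4$.

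The following table covers all cases.

| Case | $G_0+G_1$ | $G_0-G_1$ |
|---|---|---|
| $\xi=-3$ | $(-5,15)$ | $(16,-12)$ |
| $\xi=1,\ r_3=1$ | $(15,-1)$ | $(8,8)$ |
| $\xi=1,\ r_3=-1,\ \zeta=3$ | $(15,-17)$ | $(-16,16)$ |
| $\xi=1,\ r_3=-1,\ \zeta=-5$ | $(-17,15)$ | $(16,-16)$ |

The value of $F$ is $15$ throughout the middle column and $16$ throughout the last. ∎

**Lemma 4.5.** *There are polynomials $p_1,p_2$ of degree at most $27$, with rational coefficients, such that for all $\mathbf z\in\{\pm1\}^{55}$,*

$$
\sigma(p_1(\mathbf z))+\sigma(p_2(\mathbf z))=15+\mathbb 1\Big[\prod_iz_i=-1\Big].
$$

*Proof.* Index the variables by the disjoint union of

$$
\mathcal J_1=\{\mathbf g\in\{0,1\}^6:(g_1,g_2)\ne(0,0)\},\qquad
\mathcal J_2=\{\mathbf g\in\{0,1\}^6\setminus\{\mathbf 0\}:g_1=g_2=g_3=0\}.
$$

These sets have $48$ and $7$ elements. Put

$$
r_i=\prod_{\mathbf g:\,g_i=1}z_{\mathbf g},\qquad\chi=\prod_{\mathbf g}z_{\mathbf g},\qquad(p_1,p_2)=G_0(\mathbf r)+\chi\,G_1(\mathbf r).
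$$

Lemma 4.4 gives the required identity. It remains to bound the degree, after reducing by $z_{\mathbf g}^2=1$.

The degree of $r_S$ is the number of indices $\mathbf g$ for which $\sum_{i\in S}g_i$ is odd. The degree of $\chi r_S$ is $55-\deg r_S$. For $S\ne\emptyset$ there are three cases.

- If $\max S\le2$, the sum is odd for two of the three allowed pairs $(g_1,g_2)$ in $\mathcal J_1$, and never in $\mathcal J_2$. So $\deg r_S=32$ and $\deg\chi r_S=23$.
- If $\max S=3$, it is odd for half of $\mathcal J_1$, and never in $\mathcal J_2$. So $\deg r_S=24$.
- If $\max S\ge4$, it is odd for half of $\mathcal J_1$ and for four elements of $\mathcal J_2$. So $\deg r_S=28$ and $\deg\chi r_S=27$.

By Lemma 4.4, the nonconstant monomials of $G_0$ belong to the second case, and those of $G_1$ belong to the first or third. ∎

**Remark 4.3.** The points $G_0\pm G_1$ are the final values of a three-step martingale and of its transform by the signs $(-,+,-)$. Such pairs are the zigzag martingales of Burkholder [6], and realizing martingale transforms as Fourier multipliers is an idea of Bourgain [5]. Here the two martingales end on different level sets of $F$. Their final values have the same first and second moments, so no quadratic polynomial separates those level sets.

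The next lemma turns any identity of this kind into a lower bound. To absorb the LPN noise, it gives each example a coordinate of its own, as in the analysis of the perceptron on inseparable data [13].

**Lemma 4.6.** *Let $p_1,\dots,p_k$ be rational polynomials of degree at most $q$, and let $a_1,\dots,a_k\in\{\pm1\}$. Suppose that, for a constant $c_0$,*

$$
\sum_{j=1}^ka_j\,\sigma(p_j(\mathbf z))=c_0+\mathbb 1\Big[\prod_iz_i=-1\Big]\qquad\text{for all }\mathbf z\in\{\pm1\}^\kappa. \tag{4}
$$

*Suppose also that $\mathrm{LPN}(\kappa,\alpha,\delta)$ is hard for some $\alpha>q$. Put $\beta=\min\{\alpha-q,\delta\}$ and $c=\beta/(3\alpha)$. Then the following hold for $\mathcal H_k$, even if the output weights $a_j$ are known.*

1. *No efficient online learner has cumulative loss $o(d^{\beta/\alpha})$.*
2. *No PAC learner running in time $\mathrm{poly}(d,1/\varepsilon)$ uses $O(d^c\varepsilon^{-1-c})$ examples.*

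*Proof.* We first convert an LPN instance into a labeled sequence. Write $p_j(\mathbf z)=\sum_{|S|\le q}\hat p_j(S)z_S$, and let $A\ge1$ be an integer that bounds all $|p_j|$ on the cube. Let $N=\Theta(n^q)$ be the number of subsets of $[n]$ of size at most $q$. We use dimension $d=kN+m=\Theta(n^\alpha)$, divided into $k$ blocks indexed by these subsets and a final block indexed by $[m]$.

List $I_t$ in increasing order, and let $I_t(S)$ be its elements in the positions $S\subseteq[\kappa]$. In block $j$, the vector $\tilde{\mathbf x}_t$ has the entry $\hat p_j(S)$ at coordinate $I_t(S)$, for each $|S|\le q$. In the final block it has the entry $1$ at coordinate $t$. Its other entries are zero. By Parseval's identity, $\|\tilde{\mathbf x}_t\|^2\le kA^2+1\le(2kA)^2$.

Choose an integer $R$ between $\sqrt{N+40A^2mn^{-\delta}}$ and twice that number, and set

$$
\Delta=\frac1{2kAR},\qquad\mathbf x_t=\frac{\tilde{\mathbf x}_t}{2kA},\qquad y_t=\Delta\big(c_0+\mathbb 1[\chi_t=-1]\big).
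$$

This sequence can be computed in time polynomial in $n$. It has $\|\mathbf x_t\|\le1$ and, by (4), $|y_t|\le kA\Delta\le\frac12$. Moreover,

$$
m\Delta^2=\Theta(n^\beta)=\Theta(d^{\beta/\alpha}). \tag{5}
$$

*The planted sequence is realizable with probability at least $0.9$.* Let $\mathbf z_t$ be the restriction $\mathbf s_{I_t}$ with its first entry multiplied by $\nu_t$. The product of the entries of $\mathbf z_t$ is $\chi_t$. Define $\tilde{\mathbf w}_j$ as follows:

- in block $j$, its entry at a subset $T$ is $\prod_{i\in T}s_i$;
- in the final block, its entry at $t$ is $p_j(\mathbf z_t)-p_j(\mathbf s_{I_t})$;
- all other entries are zero.

Then $\tilde{\mathbf w}_j^\top\tilde{\mathbf x}_t=p_j(\mathbf z_t)$. The entries of the final block are at most $2A$ in absolute value and vanish when $\nu_t=1$. By Markov's inequality, with probability at least $0.9$ there are at most $10mn^{-\delta}$ indices with $\nu_t=-1$. On that event, $\|\tilde{\mathbf w}_j\|\le R$ for all $j$. By (4) and positive homogeneity, the network with weights $\tilde{\mathbf w}_j/R$ then lies in $\mathcal H_k$ and outputs exactly $y_t$ on every $\mathbf x_t$.

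In the tests below, we reject if the learner exceeds its time bound or fails to answer.

*Part 1.* Run the online learner on the sequence, and accept if its loss is less than $m\Delta^2/12$. Suppose its cumulative loss on realizable sequences is $o(d^{\beta/\alpha})$. By (5) and Markov's inequality, the test accepts planted instances with probability at least $0.9-o(1)$.

In the null case, $\chi_t$ is independent of everything the learner has seen when it predicts. The two possible labels differ by $\Delta$. So, conditionally on the past, its error is at least $\Delta/2$ with probability at least $1/2$. By Azuma's inequality, this happens in at least $m/3$ rounds with probability $1-o(1)$, and then the test rejects. This contradicts hardness.

*Part 2.* Run the PAC learner on the uniform distribution over the $m$ labeled points, with $\varepsilon=\Delta^2/40$. Accept if its hypothesis has mean squared error at most $\varepsilon$ on these points. Planted instances are accepted with probability at least $0.9\cdot\frac23=0.6$.

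By (5), the assumed sample size is

$$
O\big(n^{\alpha c+(\alpha-\beta)(1+c)}\big)=O(n^{\alpha-\beta/3})=o(m).
$$

Thus at least $m/2$ points are unseen for large $n$. In the null case, their labels are independent of one another and of the hypothesis. By Hoeffding's inequality, with probability $1-o(1)$ at least $m/5$ of them have error at least $\Delta/2$. The mean squared error is then at least $\Delta^2/20$, and the test rejects. This again contradicts hardness. ∎

**Theorem 4.7.** *Under Assumption 2.1, there is $c>0$ such that the following hold for every $k\ge2$.*

1. *No efficient online learner for $\mathcal H_k$, even a randomized improper one, has cumulative loss $O(d^c)$.*
2. *No polynomial-time PAC learner for $\mathcal H_k$ uses $O(d^c\varepsilon^{-1-c})$ examples.*

*Both statements hold already for the targets $\sigma(\mathbf w_1^\top\mathbf x)+\sigma(\mathbf w_2^\top\mathbf x)$, with or without clipping.*

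*Proof.* Take $\kappa=55$ and $\alpha=27.25<\kappa/2$, and let $\delta$ be given by Assumption 2.1. Lemma 4.5 supplies (4) with two units, $a_1=a_2=1$ and $q=27$. Apply Lemma 4.6 and use $\mathcal H_2\subseteq\mathcal H_k$. All labels in the reduction lie in $[-\frac12,\frac12]$, so clipping does not change them. ∎

**Corollary 4.8.** *Let $e_k$ be the infimum of the exponents $e$ for which an efficient learner for $\mathcal H_k$ has cumulative loss $O(d^e)$. Under Assumption 2.1,*

$$
0<e_2\le e_3<\infty.
$$

*Proof.* Combine Theorems 4.3 and 4.7 with $\mathcal H_2\subseteq\mathcal H_3=\mathcal H_3^*$. ∎

**Remark 4.4.** After rescaling so that clipping is inactive, Theorem 3.1 and online-to-batch conversion learn two ReLUs from $O(\log^4(d)/\varepsilon)$ examples. Our results show that polynomial time is also possible, but, under Assumption 2.1, only with polynomially more data.

## 5 Conclusion and Future Work

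We have answered the question of [11] for every $k\ge2$: under sparse LPN, efficient improper learners cannot achieve polylogarithmic cumulative loss. We have also shown that networks with up to three units, and larger networks of fixed size with at most one negative output weight, can be learned in polynomial time without assumptions on the input distribution.

The exponents in our two bounds are far apart, and we do not determine $e_2$ or $e_3$. Polynomial-time learning with four or five units of arbitrary signs also remains open. By Remark 4.2, the case of six units would require progress on intersections of two halfspaces. It would also be interesting to base the two-unit lower bound on a noiseless local pseudorandom generator, such as the candidates in [4].

## 6 Supplement

With three units, parities of three bits suffice. This gives an explicit exponent from the decision version of the problem at the parameters used in [3].

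**Lemma 6.1.** *If $\mathrm{LPN}(3,1.4,0.2)$ is hard, then no efficient online learner for $\mathcal H_3$ has cumulative loss $o(d^{1/7})$.*

*Proof.* Let $\ell=(3-z_1-z_2-z_3)/2$ be the number of negative entries of $\mathbf z\in\{\pm1\}^3$. At $\ell=0,1,2,3$, the expression

$$
\sigma(\ell)-\sigma(2\ell-2)+\sigma(2\ell-4)
$$

takes the values $0,1,0,1$. Thus (4) holds with $k=\kappa=3$ and $q=1$. Lemma 4.6 applies with $\beta=0.2$ and $\beta/\alpha=1/7$. ∎
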